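# Tight Corruption Bounds for Policy Gradient Algorithms in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much adversarial corruption costs policy gradient algorithms in $K$-armed stochastic bandits. Liu, Wang and Fang (2025) state that the SAMBA algorithm has regret $O(K\log T/\Delta+C/\Delta)$, where $T$ is the horizon, $\Delta$ the minimum gap and $C$ the corruption level. We show that this bound is false. Even with a constant gap and a constant step size, an adversary can force regret $\Omega(\min\{T,KC\})$. For step sizes of order $\Delta/\log K$ or smaller, we prove a matching corruption term $O(KC)$. We then show that softmax policy gradient, which shares SAMBA's Markov property, does much worse. Its worst-case corruption term has order exactly $C^{K-1}$, and with logarithmically many arms, polylogarithmic corruption forces linear regret.

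**Keywords:** Multi-armed Bandits; Corruption; Policy Gradient; Lower Bounds

## 1 Introduction

In the multi-armed bandit problem, a player repeatedly pulls one of $K$ arms and observes only that arm's reward. Without interference, the best regret over $T$ rounds grows as $\log T$. In the corrupted model [10], an adversary may also alter the rewards, subject to a total budget $C$ that the player does not know. A regret term linear in $C$ is unavoidable. Early algorithms paid $KC$ or more [4, 10], and later work removed the factor $K$ [14, 16].

Liu, Wang and Fang [9] proposed that a plain policy gradient rule is already robust. They study SAMBA [3], whose only state is its current sampling distribution. They argue that this Markov structure lets the algorithm undo a corruption of size $c$ in $O(c/\Delta)$ rounds. This leads to a corruption term $O(C/\Delta)$, with no dependence on $K$.

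In this paper, we ask whether that term can be improved, and whether similar robustness holds for the standard softmax policy gradient. Both answers are negative, and in both cases we find the correct order.

### 1.1 Our Main Contribution

First, we disprove the main theorem of [9] in its own model and under its own step size condition. SAMBA can be forced to have regret $\Omega(\min\{\Delta T,KC\})$ (Theorem 2).

Second, we show that the factor $K$ is tight. For $\varepsilon\le1/2$, a step size of at most $\varepsilon\Delta/8$ gives a corruption term $O(K^{1+\varepsilon}C)$. This becomes $O(KC)$ when $\varepsilon\le1/\log_2K$ (Theorem 3). No factor $1/\Delta$ is needed.

Third, we prove matching lower and upper bounds of order $C^{K-1}$ for softmax policy gradient (Theorems 5 and 6). Thus the Markov property and logarithmic uncorrupted regret do not imply linear dependence on $C$.

### 1.2 Related Work

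**Table 1.** Worst-case corruption terms, capped by the horizon. The last three rows use the step size conditions of the cited upper bounds.

| Algorithm | Corruption term | Reference |
|---|---|---|
| Any algorithm | $\Omega(C)$ | [10] |
| BARBAR | $O(KC)$ | [4] |
| CBARBAR, Tsallis-INF | $O(C)$ | [14, 16] |
| SAMBA, as claimed | $O(C/\Delta)$ | [9] |
| **SAMBA** | $\Theta(KC)$ | Theorems 2 and 3 |
| **Softmax policy gradient** | $\Theta(C^{K-1})$, other parameters fixed | Theorems 5 and 6 |
| LB-Prod | $O(C)$ | [15], Proposition 4 |

Wang et al. [13] prove an $\Omega(KC)$ lower bound for every algorithm when the adversary sees the pulled arm before acting. Our adversary must act first, and against it $O(C)$ is achievable. We know of no earlier lower bound beyond $\Omega(C)$ on the corruption term of SAMBA or softmax policy gradient in this model.

Softmax policy gradient without corruption is analyzed in [2, 5, 7, 8, 12]. Jia and Ouyang [5] obtain logarithmic regret with a constant step size. Our Theorem 6 uses their Lyapunov function, their expansion of it over subsets, and their regret decomposition. What we add there is the treatment of the corruption budget. Mei et al. [11] show that softmax escapes slowly from bad initializations. Lattimore [7] uses an instance of the same shape as in Theorem 5 to show that large step sizes fail in a diffusion model.

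Zimmert and Marinov [15] introduce LB-Prod, a closed-form approximation of log-barrier mirror descent. Proposition 4 is a routine adaptation of their analysis, included for comparison. The sum of logarithms used for Theorem 3 is the standard log-barrier potential. The other potential in that proof was suggested by Azéma–Yor martingales [1].

## 2 Preliminaries

### 2.1 Multi-armed Bandits

There are $K\ge2$ Bernoulli arms with means $r_1,\dots,r_K$. Arm 1 is the unique optimal arm. Let $\Delta_a=r_1-r_a$ and $\Delta=\min_{a\ne1}\Delta_a$. In round $t$, the player draws $a(t)$ from a distribution $p(t)$ and observes a reward $R(t)\in\{0,1\}$. Arm $a$ is *rewarded* if $a(t)=a$ and $R(t)=1$. We write

$$q(t)=1-p_1(t),\qquad G(t)=\sum_a\Delta_ap_a(t),\qquad Rg(T)=\mathbb E\sum_{t=1}^TG(t).$$

### 2.2 Corrupted Bandits

We use the model of [9]. The adversary knows the policy and the history. Before $a(t)$ is drawn, it replaces the means by $r'(t)\in[0,1]^K$ at cost $c(t)=\max_a|r'_a(t)-r_a|$. It must satisfy $\sum_tc(t)\le C$ on every sample path. Regret is measured with the true means, and $Rg^\star(T,C)$ denotes its supremum over adversaries.

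For a process $X$, the *drift* $\mathcal D[X]$ is the expectation of $X(t+1)-X(t)$, given the history and $r'(t)$. We omit $t$ in one-round calculations.

### 2.3 Policy Gradient Algorithms

**SAMBA** has a step size $\alpha\in(0,1)$ and starts from the uniform distribution. The *leader* $l$ is an arm of largest probability, with ties broken by any deterministic rule. The update is as follows.

- If an arm $a\ne l$ is rewarded, the leader gives it mass $\alpha p_a$.
- If the leader is rewarded, each $a\ne l$ gives the leader mass $\alpha p_a^2/p_l$.
- If the reward is zero, nothing changes.

For $a\ne l$, direct calculation gives

$$\mathcal D[p_a]=\alpha p_a^2(r'_a-r'_l),\qquad \mathcal D[p_l]=\alpha\sum_{b\ne l}p_b^2(r'_l-r'_b),\tag{1}$$

$$\mathcal D[1/p_a]=\alpha\left(\frac{r'_l}{1-\alpha p_a/p_l}-\frac{r'_a}{1+\alpha}\right).\tag{2}$$

**Claim 1** ([9, Theorem 2]). *For constant $\alpha<\Delta/(r_1-\Delta)$, SAMBA satisfies $Rg^\star(T,C)=O(K\log T/\Delta+C/\Delta)$.*

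**Softmax policy gradient** has a step size $\eta$ and logits $\theta(1)=0$. It plays $p_a=e^{\theta_a}/Z$, where $Z=\sum_be^{\theta_b}$, and updates

$$\theta_a(t+1)=\theta_a(t)+\eta R(t)\big(\mathbb I[a(t)=a]-p_a(t)\big).$$

The logits always sum to zero. Hence $p$ determines $\theta$, and this policy is Markovian in the same sense as SAMBA.

## 3 Corruption Cost of SAMBA

**Theorem 2.** *Suppose that one of the following holds:*

*(i) $\alpha\le1/2$, and $r_a\le\Delta/K$ for all $a\ne1$;*

*(ii) $\alpha\le\Delta/K^2$, and $\Delta_a\le(1+1/K)\Delta$ for all $a$.*

*Then for every $T$ and every $C\ge64/\alpha$, SAMBA satisfies*

$$Rg^\star(T,C)\ge\frac18\min\left\{\Delta T,\ \frac{KC}{800}\right\}.$$

Both cases meet the step size condition of Claim 1. Case (i) allows a step size independent of $K$. Case (ii) shows that the effect also occurs when the means are far from zero.

To refute Claim 1, take $\alpha=0.05$, as in the experiments of [9]. Let $r_1=\frac12+\frac1{2K}$ and $r_a=\frac1{2K}$ for $a\ne1$, so that $\Delta=1/2$. With $C=T/K$ and $T$ large, the regret is at least $T/6400$. A bound of the form $o(T)+AC/\Delta$ would give $o(T)+2AT/K$, which is smaller once $K>12800A$. So the claim fails even if its uncorrupted term may depend arbitrarily on the instance.

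**Theorem 3.** *Let $d\ge2$ and $\alpha\le\Delta/(8dr_1)$. On every instance, SAMBA satisfies*

$$Rg^\star(T,C)\le\frac{K-1}{\alpha}\log(1+2\alpha T)+\frac{4K^2}{3\alpha}+12K^{1+1/d}C.$$

*For $d=\max\{2,\log_2K\}$, the last term is at most $24KC$.*

We describe the ideas here and give the full proofs in Appendices A and B. Both depend on how fast $p_1$ moves when all probabilities have order $1/K$.

### 3.1 The case when the optimal arm does not lead

By (1), $p_1$ rises at a rate of order $\alpha\Delta_l/K^2$. A corruption of size $c$ changes this rate by order $\alpha c/K^2$. Damage and recovery therefore have the same scale. As in [3, 9], the function $1/p_1$ is a suitable potential in this case.

### 3.2 The case when the optimal arm leads

The leader absorbs the changes of all other arms, so it moves about $K$ times faster. A corruption of size $c$ now removes mass of order $\alpha c/K$ from arm 1.

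Our adversary attacks whenever arm 1 leads, until it loses the lead. The damage is done at the fast rate and repaired at the slow rate, so each unit of corruption buys about $K/\Delta$ rounds. The proof in [9] estimates recovery times within each case separately. It does not cover a corruption made in one case and repaired in the other.

For the upper bound, $1/p_1$ is no longer suitable. One reward can move a leader from $1/K$ to about $\alpha$, and convexity can then make the drift of $1/p_1$ positive even without corruption. We replace $1/p_1$ by its tangent at a level $m$, penalize the other arms for exceeding $m$, and minimize over $m$. The optimality condition for $m$ then bounds the effect of a corruption.

### 3.3 Removing the leader

The factor $K$ disappears if all arms share the normalization in proportion to $p_a^2$. This is LB-Prod [15] with losses $-R(t)$. It starts from the uniform distribution and updates

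$$p_a\leftarrow p_a(1+z_a),\qquad z_a=\alpha R(t)\left(\mathbb I[a(t)=a]-\frac{p_a\,p_{a(t)}}{\sum_bp_b^2}\right).$$

**Proposition 4.** *If $\alpha\le\Delta/12$, this rule satisfies $Rg^\star(T,C)\le\frac{2K}{\alpha}\big(1+\log(1+2\alpha T)\big)+4C$.*

The proof is in Appendix C. So the guarantee sought in [9] is attainable by a different Markov rule that also uses $O(K)$ arithmetic operations per round.

## 4 Corruption Cost of Softmax Policy Gradient

**Theorem 5.** *Let $K\ge3$, $\eta\le1$ and $r=(r_1,r_2,0,\dots,0)$ with $r_1/2\le r_2<r_1$. For every $T$ and $C$, softmax policy gradient satisfies*

$$Rg^\star(T,C)\ge\frac{\Delta}{8}\min\left\{T,\ \left(\frac{\eta^2C}{300K^3}\right)^{K-1}\right\}.$$

*The adversary corrupts only the first $\lfloor C\rfloor$ rounds.*

**Theorem 6.** *Let $\eta\le\Delta/(2K)$. On every instance, softmax policy gradient satisfies*

$$Rg^\star(T,C)\le\frac{K-1}{\eta}\log(1+\eta T)+2C+\frac1{2\eta}\left(\frac{5+32\eta C}{\Delta}\right)^{K-1}.$$

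Fix an instance and a step size covered by both theorems. Then the budget needed to force linear regret has order exactly $T^{1/(K-1)}$.

With more arms, far less is needed. Take $r=(1,\frac12,0,\dots,0)$ and $K=1+\lceil\log_2T\rceil$. A suitable step size of order $1/\log T$ gives polylogarithmic regret without corruption [8, Theorem 1]. At the same step size, a budget of $600K^3/\eta^2=O(\log^5T)$ forces regret $T/16$.

The exponent comes from the conservation law $\sum_a\theta_a=0$. With $k=K-1$ and $Y=e^{-K\theta_1/k}$, that law is equivalent to

$$p_1=\frac1Y\Big(\prod_{a\ne1}p_a\Big)^{1/k}.\tag{3}$$

The adversary keeps the suboptimal arms balanced while it raises $Y$ to order $C$. It then stops. The algorithm correctly reduces each of $p_3,\dots,p_K$ to order $1/t$ after $t$ further rounds. By (3), this also reduces $p_1$ to order $t^{-1+1/k}/C$. Arm 1 is therefore unlikely to be rewarded for about $C^k$ rounds. The proofs are in Appendices D and E.

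## 5 Conclusion and Future Directions

Three Markov gradient rules, all with logarithmic uncorrupted regret, pay $C$, $KC$ and $C^{K-1}$ for corruption. The differences come from how they normalize their updates.

Two questions remain. Theorem 3 gives the exact order $KC$ only for $\alpha=O(\Delta/(r_1\log K))$, and we do not know whether it holds for all step sizes of order $\Delta/r_1$. Also, our adversaries are adaptive, as the model of [9] permits. We have not determined the costs against oblivious adversaries.

## Appendix A. Proof of Theorem 2

We first ignore the budget.

**Lemma 7.** *Under (i) or (ii), there is a strategy that never lets arm 1 be rewarded while it leads, and whose expected cost over the first $n$ rounds is at most $200\Delta n/K+16/\alpha$ for every $n$.*

### A.1 Proof of Lemma 7 under (i)

The strategy has two kinds of rounds.

- If $l\ne1$, set all suboptimal means to 0 and leave $r_1$ unchanged. This costs at most $\Delta/K$.
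- If $l=1$, set $r'_1=0$, and set $r'_a=\mathbb I[p_a\le2/K]$ for $a\ne1$. This costs at most 1.

The leader is never rewarded. So an arm loses mass only while it leads, and then it keeps at least $(1-\alpha)p_l$. A suboptimal arm gains mass only when its probability is at most $2/K$. Hence, at all times,

$$p_a\ge\frac{1-\alpha}{K}\ge\frac1{2K}\ \text{ for all }a,\qquad p_a\le\frac3K\ \text{ for }a\ne1.$$

Suppose $l=1$. At least $K/2$ suboptimal arms have $p_a\le2/K$. Indeed, if $p_1\le2/K$ then all $K-1$ do. Otherwise arm 1 is among the fewer than $K/2$ arms above $2/K$. By (1), $\mathcal D[p_1]\le-\alpha/(8K)$.

Suppose $l\ne1$. Then $p_1\le p_l\le3/K$, so $\mathcal D[p_1]\le9\alpha r_1/K^2$.

Let $N$ count the rounds $t\le n$ with $l=1$. Since $p_1(n+1)-p_1(1)\ge-\alpha/K$, summing the drifts gives

$$\frac{\alpha}{8K}\,\mathbb EN\le\frac\alpha K+\frac{9\alpha r_1n}{K^2}.$$

Also $r_1\le\Delta+\Delta/K\le3\Delta/2$. So $\mathbb EN\le8+108\Delta n/K$, and the expected cost is at most $8+109\Delta n/K$. ∎

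### A.2 Proof of Lemma 7 under (ii)

Call a round *heavy* if $p_l>2/K$, *light* if $l=1$ and $p_1\le2/K$, and *quiet* otherwise.

- In heavy and light rounds, set $r'_l=0$ and all other means to 1. This costs at most 1.
- In quiet rounds, set all suboptimal means to $r_1-\Delta$. This costs at most $\Delta/K$.

In every round, $r'_l\le r'_a$ for all $a$. Let $H$ and $L$ count the heavy and light rounds up to time $n$.

*Heavy rounds.* Let $X=\sum_a1/p_a$ and $s=\sum_{a\ne l}(p_a/p_l)^2$. Then $s\le1/p_l-1\le K-1$. The update rule gives

$$\mathcal D[1/p_l]=\alpha\left(\sum_{a\ne l}\frac{(p_a/p_l)^2\,r'_a}{1-\alpha p_a/p_l}-\frac{s\,r'_l}{1+\alpha s}\right).$$

Add (2) over $a\ne l$. Using $1/(1-x)\le1+2x$ on $[0,\frac12]$ and $1/(1+x)\ge1-x$, we get

$$\mathcal D[X]\le-\alpha\sum_{a\ne l}(r'_a-r'_l)\left(1-\frac{p_a^2}{p_l^2}\right)+\alpha^2\big(3(K-1)+2s+s^2\big).$$

The second term is at most $2\alpha^2K^2$. The first is never positive, and in a heavy round it equals $-\alpha(K-1-s)\le-\alpha K/2$. The uniform starting point minimizes $X$, so the expected drifts have a nonnegative sum. Therefore

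$$\mathbb EH\le4\alpha Kn\le4\Delta n/K.$$

*Light rounds.* The probability $p_1$ increases only when arm 1 is rewarded as a non-leader, and then $p_1\le1/2$ beforehand. So $p_1\le3/4$ throughout.

Let $M=\min\{p_1,2/K\}$. If $p_1>2/K$, then $\mathcal D[M]\le0$. Otherwise $\mathcal D[M]\le\mathcal D[p_1]$. By (1) and Cauchy–Schwarz, $\mathcal D[M]$ is at most

- $-\alpha q^2/K\le-\alpha/(16K)$ in light rounds,
- $4\alpha/K^2$ in heavy rounds,
- $4\alpha\Delta/K^2$ in quiet rounds.

Since $M(n+1)-M(1)\ge-1/K$, summing gives

$$\mathbb EL\le\frac{16}{\alpha}+\frac{64}{K}(\Delta n+\mathbb EH)\le\frac{16}{\alpha}+\frac{192\Delta n}{K}.$$

The expected cost is thus at most $16/\alpha+197\Delta n/K$. ∎

### A.3 Main proof of Theorem 2

Under either strategy, arm 1 gains mass only as a non-leader. So $p_1\le3/4$ and $G\ge\Delta/4$ at all times.

Let $n=\min\{T,\lceil KC/(800\Delta)\rceil\}$. By Lemma 7, the first $n-1$ rounds have expected cost at most $C/4+C/4$. The actual adversary follows the strategy during these rounds, but stops permanently if its next move would exceed the budget. By Markov's inequality, it completes all $n-1$ rounds with probability at least $1/2$. On that event, $G(t)\ge\Delta/4$ for all $t\le n$. Hence $Rg(T)\ge\Delta n/8$. ∎

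## Appendix B. Proof of Theorem 3

For $v>0$, define the convex, continuously differentiable functions

$$f(v)=\begin{cases}1/v,&v\le1,\\2-v,&v\ge1,\end{cases}\qquad g(v)=(v-1)_+^2+(v-1)_+^d,$$

and let $w=1+g'$. The potential is

$$\Phi(p)=\min_{1/K\le m\le1}F(p,m),\qquad F(p,m)=\frac1m\Big(f(p_1/m)+\sum_{a\ne1}g(p_a/m)\Big).$$

If $m\ge\max_ap_a$, then $F(p,m)=1/p_1$. Also $f(v)\ge2-v$, so $F(p,m)\ge2/m-1/m^2$. Therefore

$$2K-K^2\le\Phi(p)\le1/p_1.\tag{4}$$

### B.1 When $l\ne1$

**Lemma 8.** *If $l\ne1$, then $\mathcal D[\Phi]\le-\frac34\alpha\Delta_l+2\alpha c$.*

*Proof.* For $v\ge1$ we have $1/v=2-v+(v-1)^2/v$, so $f(v)+g(v)\ge1/v$ for all $v$. Since $g$ is nondecreasing and $p_l\ge p_1$, it follows that $F(p,m)\ge1/p_1$ for every $m$. Thus $\Phi=1/p_1$ at the current state. By (4) and (2),

$$\mathcal D[\Phi]\le\mathcal D[1/p_1]\le\alpha\big((1+2\alpha)r'_l-(1-2\alpha)r'_1\big)\le\alpha(-\Delta_l+4\alpha r_1+2c).$$

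Finally, $4\alpha r_1\le\Delta/4\le\Delta_l/4$. ∎

### B.2 When $l=1$

Now $F(p,\cdot)$ is constant on $[p_1,1]$, and $p_1\ge1/K$. So we can choose a minimizer $m\le p_1$. Write $v_a=p_a/m$. Then $v_1\ge1$ and $v_a\le v_1$.

**Lemma 9.** $\sum_{a\ne1}v_a^2\,w(v_a)\le4K^{1+1/d}$.

*Proof.* If $m<p_1$, minimality gives

$$0\le\partial_mF=-\frac1{m^2}\Big(2-2v_1+\sum_{a\ne1}\big(g(v_a)+v_ag'(v_a)\big)\Big).$$

Hence $\sum_{a\ne1}v_ag'(v_a)\le2v_1$. This also holds if $m=p_1$, because the left side is then zero. Consequently,

$$\sum_{a\ne1}v_aw(v_a)\le2\sum_av_a=\frac2m\le2K.$$

Each term on the left is at least $d(v_a-1)_+^d$. So $v_a\le1+K^{1/d}\le2K^{1/d}$ for $a\ne1$. Multiplying the two bounds proves the lemma. ∎

**Lemma 10.** *Let $\delta=4d\alpha$. For every $v>0$,*

$$\frac{w((1+\alpha)v)}{1-\alpha}\le(1+\delta)w(v),\qquad w((1-\alpha)v)\ge(1-\delta)w(v).$$

*Proof.* For $y=v-1>0$, weighted AM–GM gives $(d-1)y^{d-2}\le1+(d-2)y^{d-1}$. Hence

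$$vw'(v)=(1+y)\big(2+d(d-1)y^{d-2}\big)\le2+d+2y+d(2d-3)y^{d-1}\le2d\,w(v).$$

Since $w$ is continuous and equals 1 on $(0,1]$, the ratio $w(v)/v^{2d}$ is nonincreasing. Using $\delta\le1/2$, we have

$$\frac{(1+\alpha)^{2d}}{1-\alpha}\le(1-\alpha)^{-2d-1}\le\frac1{1-5\delta/8}\le1+\delta,\qquad(1-\alpha)^{2d}\ge1-\delta.$$

Both claims follow. ∎

**Lemma 11.** *If $l=1$, then $\mathcal D[\Phi]\le8\alpha K^{1+1/d}c$.*

*Proof.* Hold $m$ fixed for one round. We have $\Phi\le F(\cdot,m)$ everywhere, with equality at the current state. So it suffices to bound the drift of $F(\cdot,m)$.

Arm $a\ne1$ is rewarded with probability $mv_ar'_a$. Then $v_a$ rises by $\alpha v_a$, and $v_1$ falls by the same amount to a value at least $1-\alpha$. So $f(v_1)$ rises by at most $\alpha v_a/(1-\alpha)$. By convexity of $g$, the quantity $mF$ rises by at most $\alpha v_a\,w((1+\alpha)v_a)/(1-\alpha)$.

Arm 1 is rewarded with probability $mv_1r'_1$. Then each other $v_a$ falls by $\alpha v_a^2/v_1\le\alpha v_a$, and $v_1$ rises by the total. Since $f$ has slope $-1$ on $[1,\infty)$, the quantity $mF$ falls by at least $\sum_{a\ne1}(\alpha v_a^2/v_1)\,w((1-\alpha)v_a)$.

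By Lemma 10,

$$\mathcal D[\Phi]\le\alpha\sum_{a\ne1}v_a^2\,w(v_a)\big((1+\delta)r'_a-(1-\delta)r'_1\big).$$

The last factor is at most $-\Delta+2\delta r_1+2c\le2c$. Now apply Lemma 9. ∎

### B.3 Main proof of Theorem 3

Since $\Delta_1=0$, Lemmas 8 and 11 give $\mathcal D[\Phi]\le-\frac34\alpha\Delta_l+8\alpha K^{1+1/d}c$ in every round. By (4), $\Phi(p(1))-\Phi(p(T+1))\le K^2$. Hence

$$\mathbb E\sum_{t=1}^T\Delta_{l(t)}\le\frac{4K^2}{3\alpha}+\frac{32}{3}K^{1+1/d}C.\tag{5}$$

Let $W(p)=\min_b\sum_{a\ne b}\log p_a$. The minimum is attained at $b=l$. By concavity of the logarithm and (1),

$$\mathcal D[W]\le\alpha\sum_{a\ne l}p_a(r'_a-r'_l)\le\alpha(\Delta_l-G+2c).\tag{6}$$

In one round, each $1/p_a$ rises by at most $\alpha/((1-\alpha)p_l)\le2\alpha K$, whether or not $a$ leads. So $1/p_a(T+1)\le K(1+2\alpha T)$, which gives

$$W(p(1))-W(p(T+1))\le(K-1)\log(1+2\alpha T).$$

Sum (6) over $t$ and substitute (5). The coefficient of $C$ is $2+\frac{32}3K^{1+1/d}\le12K^{1+1/d}$. ∎

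## Appendix C. Proof of Proposition 4

Let $Q=\sum_bp_b^2$ and $\tilde r=\sum_bp_b^2r'_b/Q$. We have $|z_a|\le\alpha$ and $\sum_ap_az_a=0$, so $p$ remains a positive probability vector. Conditionally on the history and $r'$, we have $\mathbb Ez_a=\alpha p_a(r'_a-\tilde r)$.

Put $\pi=1-p_1^2/Q$. Then $\pi\le q^2/(p_1^2+q^2)\le2q$. Since $p_1p_b\le Q/2$ for $b\ne1$,

$$\frac{\mathbb Ez_1^2}{p_1}\le\alpha^2\Big(\pi^2+\sum_{b\ne1}\frac{p_1p_b^3}{Q^2}\Big)\le\frac32\alpha^2\pi\le3\alpha^2q.$$

Let $U=1/p_1+\sum_a\log p_a$. Use $1/(1+z)\le1-z+2z^2$ for $|z|\le\frac12$, together with $\log(1+z)\le z$ and $q\le G/\Delta$. This gives

$$\mathcal D[U]\le\alpha\Big(\sum_ap_ar'_a-r'_1\Big)+6\alpha^2q\le-\frac\alpha2G+2\alpha c.$$

Each $1/p_a$ rises by at most $2\alpha/Q\le2\alpha K$ per round. So $U(p(1))-U(p(T+1))\le K+K\log(1+2\alpha T)$. Summing the drift proves the bound. ∎

## Appendix D. Proof of Theorem 5

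Let $k=K-1$. We may assume $C>0$, and we let the process run past $T$ if necessary.

### D.1 When $t\le\lfloor C\rfloor$

The adversary picks a suboptimal arm $b$ with the smallest logit. It gives $b$ mean 1 and all other arms mean 0. Each round costs at most 1.

We claim that $\theta_1$ remains a smallest logit, and that $\theta_2,\dots,\theta_K$ stay within $\eta$ of each other. A rewarded round applies the map $x\mapsto x-\eta e^x/Z$ to every logit and then adds $\eta$ to $\theta_b$. This map has derivative in $[0,1]$ on $(-\infty,\log Z]$, so it preserves order and does not increase distances. Adding $\eta$ to the smallest of several numbers with spread at most $\eta$ keeps their spread at most $\eta$. This proves the claim. In particular, $p_a\ge1/(eK)$ for all $a\ne1$.

By (3), each rewarded round increases $Y$ by

$$Y\big(e^{\eta p_1K/k}-1\big)\ge\eta Yp_1\ge\frac{\eta}{eK}.$$

The number of rewarded rounds stochastically dominates a binomial variable with parameters $\lfloor C\rfloor$ and $1/(eK)$. A binomial variable is at least the floor of its mean with probability at least $1/2$ [6]. So with probability at least $1/2$, this stage ends with

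$$Y\ge1+\frac{\eta}{eK}\Big(\frac{C}{eK}-2\Big)\ge\frac{\eta C}{e^2K^2}=:Y_0.$$

### D.2 When $t>\lfloor C\rfloor$

There is no more corruption, so only arms 1 and 2 can be rewarded. Fix a state at the end of the first stage with $Y\ge Y_0$. Consider the state after $j$ further rewards of arm 2 and none of arm 1. It is a deterministic function of $j$. Along these states, $Y$ and $p_2$ increase, and $p_1\le p_2$.

Let $x=p_2/(1-p_2)$. A reward of arm 2 multiplies $x$ by at least $e^{\eta(1-p_2)}$, so it adds at least $\eta p_2\ge\eta/(eK)$. Initially $x\ge1/(eK)$. Hence, after $j$ rewards,

$$(K-2)x\ge\frac{(K-2)\,\eta(j+1)}{eK}\ge\frac{\eta(j+1)}9.$$

By (3) and AM–GM,

$$\frac{p_1}{p_2}=\frac1Y\Big(\prod_{a\ge3}\frac{p_a}{p_2}\Big)^{1/k}\le\frac{\big((K-2)x\big)^{-1+1/k}}{Y_0}\le\frac{9}{\eta Y_0}(j+1)^{-1+1/k}.$$

From this state, the next rewarded arm is arm 1 with probability at most $r_1p_1/(r_2p_2)\le2p_1/p_2$.

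Let $n=\lfloor(\eta^2C/(300K^3))^k\rfloor$. Summing over $0\le j<n$, the probability that arm 1 is rewarded before the $n$-th reward of arm 2 is at most

$$\frac{18k\,n^{1/k}}{\eta Y_0}\le\frac{18e^2}{300}<\frac12.$$

### D.3 Main proof of Theorem 5

Each round has at most one reward. So with probability at least $1/4$, we have $p_1(t)\le p_2(t)$ for all $t\le\lfloor C\rfloor+n+1$. In each such round, $G(t)\ge\Delta/2$. Hence $Rg(T)\ge\frac\Delta8\min\{T,n+1\}$, which implies the theorem. ∎

## Appendix E. Proof of Theorem 6

Let $k=K-1$ and $\lambda=4/\Delta$. Following [5], define

$$V=\prod_{a\ne1}\Big(1+\lambda\frac{p_a}{p_1}\Big)=1+\sum_A\lambda^{|A|}h_A,\qquad h_A=\prod_{a\in A}\frac{p_a}{p_1}.$$

Here and below, $A$ ranges over the nonempty subsets of $\{2,\dots,K\}$. Write $p_A=\sum_{a\in A}p_a$.

### E.1 One corrupted round

**Lemma 12.** $\mathcal D[V]\le-2\eta q^2+2\eta Kc\,p_1V$.

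*Proof.* We have $h_A=e^{\langle u,\theta\rangle}$, where $u_1=-|A|$ and $u_a=\mathbb I[a\in A]$ for $a\ne1$. In one round, $\langle u,\theta\rangle$ changes by $\xi=\eta R\,(u_{a(t)}-\langle u,p\rangle)$, and $|\xi|\le\eta K\le1$. Use $e^\xi\le1+\xi+\xi^2$ and write the covariances as sums over pairs:

$$\frac{\mathcal D[h_A]}{h_A}\le\sum_{a<b}p_ap_b\Big(\eta(u_a-u_b)(r'_a-r'_b)+\eta^2(u_a-u_b)^2\Big).$$

For a pair $(1,b)$, the bracket is at most $\eta(u_b-u_1)(2c-\Delta/2)$, because $\eta K\le\Delta/2$. For two suboptimal arms, it is at most $2\eta$ if exactly one lies in $A$, and it is zero otherwise. Thus

$$\mathcal D[h_A]\le\eta h_A\Big(\big(2c-\tfrac\Delta2\big)\,p_1\big(|A|q+p_A\big)+2p_A(q-p_A)\Big).\tag{7}$$

For $b\notin A\cup\{1\}$ we have $h_Ap_b=h_{A\cup\{b\}}\,p_1$. Reindexing by $A\cup\{b\}$ gives

$$\sum_A\lambda^{|A|}h_A\cdot2p_A(q-p_A)=\frac\Delta2\,p_1\sum_A\lambda^{|A|}h_A\,(|A|-1)\,p_A.$$

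Now sum (7) with weights $\lambda^{|A|}$. Since $p_A\le q$, we have $|A|q+p_A-(|A|-1)p_A\ge q$ and $|A|q+p_A\le K$. Therefore

$$\mathcal D[V]\le-\frac{\eta\Delta}{2}\,p_1q\,(V-1)+2\eta Kc\,p_1V.$$

The lemma follows from $V-1\ge\lambda q/p_1$. ∎

### E.2 Main proof of Theorem 6

Put $\widetilde V=V-2\eta q^2$. Since $V\ge1$ and $\eta\le1/4$, we have $\widetilde V\ge V/2$. Also $p_1V^{1/k}=\prod_{a\ne1}(p_1+\lambda p_a)^{1/k}\le\lambda$. By Lemma 12 and $K\le2k$,

$$\big(V+\mathcal D[V]\big)^{1/k}\le\widetilde V^{1/k}(1+4\eta Kc\,p_1)^{1/k}\le\widetilde V^{1/k}+8\eta\lambda c.\tag{8}$$

Let $C_t=C-\sum_{s<t}c(s)\ge0$ be the remaining budget, and define

$$\Psi(t)=\big(V(t)^{1/k}+8\eta\lambda C_t\big)^k.$$

For $b\ge0$, the binomial expansion shows that $x\mapsto(x^{1/k}+b)^k$ is concave with slope at least 1. The value $C_{t+1}=C_t-c$ is fixed before the arm is drawn. So Jensen's inequality and (8) give

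$$\Psi+\mathcal D[\Psi]\le\big(\widetilde V^{1/k}+8\eta\lambda C_t\big)^k\le\Psi-2\eta q^2.$$

Since $\Psi\ge0$ and $V(1)^{1/k}=1+\lambda\le5/\Delta$, we obtain

$$\mathbb E\sum_{t=1}^Tq(t)^2\le\frac1{2\eta}\left(\frac{5+32\eta C}{\Delta}\right)^k.\tag{9}$$

Next, $\mathcal D[\theta_1]=\eta p_1\sum_ap_a(r'_1-r'_a)\ge\eta(p_1G-2c)$. Because the logits sum to zero, $Z\ge K$. In one round, $e^{-\theta_a}$ therefore rises by at most $e^{-\theta_a}(e^{\eta p_a}-1)\le2\eta/Z\le\eta$. Hence $\theta_1(T+1)=-\sum_{a\ne1}\theta_a(T+1)\le k\log(1+\eta T)$, and

$$\mathbb E\sum_{t=1}^Tp_1(t)G(t)\le\frac k\eta\log(1+\eta T)+2C.\tag{10}$$

Finally, $G=p_1G+qG\le p_1G+q^2$. Adding (9) and (10) proves the theorem. ∎
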